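\documentclass[10pt,letterpaper]{article}
\usepackage[top=0.8in,bottom=0.8in,left=1in,right=1in]{geometry}
\usepackage[authoryear,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\hG}{\widehat G}

\title{Short Proofs of Validity and Efficiency\\ for Bellman Conformal Inference}
\author{Claude}
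\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the three main guarantees of Yang, Huang, Cand\`es and Lei for Bellman Conformal Inference (BCI), each at full strength.
Long-term coverage follows by looking at the most recent miss and the most recent hit.
Marginal coverage for Markov data follows from one coupling: a run of outliers erases the memory of the algorithm.
Near-optimality of the planned policy follows from one pathwise inequality and a union bound.
The shorter arguments also prove more. The Markov theorem loses its overlap assumption and holds for every rational target level, and the oracle inequality loses its Lipschitz assumption.
\end{abstract}

\section{Introduction}

A forecaster who reports a prediction interval every day wants the intervals to be short and to miss a prescribed fraction of the time, even when the data are dependent and the model is wrong. Adaptive Conformal Inference (ACI) \citep{gibbs} attains the second goal by feedback, moving a parameter one way after a miss and the other way after a hit. Its analysis has two parts: the parameter stays bounded, and its increments telescope. The same scheme underlies Rolling RC \citep{feldman} and Conformal Decision Theory \citep{lekeufack}.

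Bellman Conformal Inference (BCI), due to \citet{yang}, also addresses length. Its feedback parameter is the weight on miscoverage in a small control problem, which is solved by dynamic programming in each round. The central guarantee is that the miscoverage rate over any $K$ consecutive rounds is within $O(1/K)$ of the target, whatever the data. For Markov data, Yang et al.\ strengthen this to a statement about marginal coverage. For approximately calibrated forecasts, they prove an oracle inequality for the planned policy. These are their Theorems 3.1, 3.2 and 3.3. We reprove all three, under the same numbers and without using any of their lemmas. We know of no later simplification of their proofs.

For long-term coverage, the known proofs bound the parameter by contradiction \citep{gibbs,lekeufack} or by an induction with three cases \citep{yang}. We read the bound off from the last miss and the last hit. This is a standard last-visit device, and the telescoping step is that of Gibbs and Cand\`es. The earlier proofs were already elementary, so the saving here is small.

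The saving is largest for marginal coverage, where the original proof has nine lemmas and a proposition. It builds two bands of observations, one forcing misses and one forcing hits, designs an admissible string of misses and hits for each initial weight, and computes a minorizing measure from these strings. Our observation is that no steering is needed. If \emph{every} observation is an outlier, the weight climbs to the top of its range, and the algorithm's own safeguard then supplies the hits that hold it there. One input therefore resets all initial states. The second band, the strings and the minorizing measure disappear, as does the assumption that was needed to make the second band exist. The ideas of forcing errors by a band and of trapping the weight in a window of one step size come from \citet{yang}, and the coupling method from \citet{doeblin}. In related work, \citet{zaffran} study ACI as a Markov chain for rational target levels, and \citet{angelopoulos} use runs of misses to show that coverage oscillates under a constant step size.

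For the oracle inequality we keep the original division into a control step and an estimation step, which is the pattern of the simulation lemma \citep{kearns}. We sum the Bellman inequalities along each path before taking expectations, as in martingale duality \citep{brown}, and this removes the separate treatment of integrability and infinite costs. We then compare the empirical distribution function directly with the diagonal, using only that it is monotone and takes finitely many values. This is the familiar reduction of the Kolmogorov--Smirnov statistic to order statistics. It replaces three lemmas by one and removes the Lipschitz assumption.

\section{Setup}

Let $Y_1,Y_2,\ldots\in\mathcal Y$ be a time series, and let $\F_{t-1}$ be the information available just before $Y_t$ is revealed.

\subsection{Nominal prediction intervals}

In round $t$ a forecaster supplies a set $C_t(1-a)$ for $Y_t$ at each nominal miscoverage rate $a\in[0,1]$. It also supplies the lengths $L_{s|t}(a)\in[0,\infty]$ of its current intervals for $Y_s$, $t\le s<t+T$, with $L_{s|t}(1)=0$. All of these are $\F_{t-1}$-measurable.

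\begin{assumption}\label{ass:sets}
The sets $C_t(1-a)$ shrink as $a$ grows, from $C_t(1)=\mathcal Y$ to $C_t(0)=\emptyset$, and $a\mapsto1\{Y_t\in C_t(1-a)\}$ is almost surely right-continuous.
\end{assumption}

The rates at which $Y_t$ is covered then form an interval $[0,\beta_t)$ with $0<\beta_t\le1$. Following Yang et al., we call the $\F_t$-measurable variable $\beta_t$ the PIT. If $C_t(1-\alpha_t)$ is reported, the error indicator is $\err_t=1\{\alpha_t\ge\beta_t\}$. Round $t$ is a \emph{miss} if $\err_t=1$ and a \emph{hit} otherwise.

\subsection{Calibration by feedback}

Fix a target $\ab\in(0,1)$, a threshold $\lmax>0$ and a step size $\gamma=c\lmax$ with $c>0$. BCI keeps an $\F_{t-1}$-measurable weight $\lambda_t\in\R$ and obeys
\begin{equation}\label{eq:update}
\lambda_{t+1}=\lambda_t+\gamma(\err_t-\ab),
\qquad
\alpha_t=\begin{cases}1&\text{if }\lambda_t\le0,\\ 0&\text{if }\lambda_t\ge\lmax.\end{cases}
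\end{equation}
Between the two safeguards, $\alpha_t$ is the first action of the plan described next. We write
\[
\Lambda=[-\gamma\ab,\ \lmax+\gamma(1-\ab)].
\]
This interval contains $[0,\lmax]$ and has length $\gamma(c+1)/c$.

\section{Bellman Conformal Inference and its guarantees}

\subsection{Planning by dynamic programming}

Fix a round $t$. For $t\le s<t+T$, the stage cost is $\ell_s(a)=L_{s|t}(a)+1\{s=t\}R(a)$, where $R$ is a finite nonnegative regularizer, written $\tau K(a,\ab)$ by Yang et al. A policy $\pi\in\Pi_t$ is a list of maps $\pi_s:\{0,\ldots,s-t\}\to[0,1]$. Run on PITs $\beta_t,\ldots,\beta_{t+T-1}$ from $\rho_t=0$, it produces actions, errors and error counts
\[
a_s=\pi_s(\rho_s),\qquad e_s=1\{a_s\ge\beta_s\},\qquad \rho_{s+1}=\rho_s+e_s,
\]
and it pays
\[
\cost(\pi)=\sum_{s=t}^{t+T-1}\ell_s(a_s)+\lambda_t\Bigl(\frac{\rho_{t+T}}T-\ab\Bigr)_+ .
\]
BCI plans as if the future PITs were independent draws from the empirical distribution function $\hG$ of $\beta_{t-B},\ldots,\beta_{t-1}$. Its value functions, which we define for all integers $r\ge0$, are $V_{t+T}(r)=\lambda_t(r/T-\ab)_+$ and
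\begin{equation}\label{eq:bellman}
V_s(r)=\inf_{a\in[0,1]}\Bigl\{\ell_s(a)+\bigl(1-\hG(a)\bigr)V_{s+1}(r)+\hG(a)V_{s+1}(r+1)\Bigr\}.
\end{equation}

\subsection{Validity theory}

The first theorem uses only \eqref{eq:update}, so it holds however the plan is computed. Appendix~\ref{app:coverage} contains the proof.

\begin{theorem}\label{thm:coverage}
Let Assumption~\ref{ass:sets} hold and let $\lambda_1\in\Lambda$. Almost surely, $\lambda_t\in\Lambda$ for all $t$, and for all $m\ge0$ and $K\ge1$,
\[
\Biggl|\frac1K\sum_{t=m+1}^{m+K}\err_t-\ab\Biggr|\le\frac{c+1}{cK}.
\]
Hence the long-run miscoverage rate equals $\ab$.
\end{theorem}

For Markov data, the same bound holds in expectation with an extra factor that decays geometrically in $m$. The precise statement and its proof are in Appendix~\ref{app:markov}.

\begin{theorem}[Informal]\label{thm:markov}
Let $(Y_t)$ be a homogeneous Markov process of order $p$, and let $q\ge1$ be an integer with $q\ab\in\Z$. Under Assumption~\ref{ass:markov} and for any fixed $\lambda_1\in\Lambda$,
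\[
\frac1q\sum_{j=0}^{q-1}\E[\err_{t+j}]\longrightarrow\ab
\]
at a geometric rate. The state of the algorithm has an invariant law, and if it starts from that law then $\E[\err_t]=\ab$ in every round.
\end{theorem}

\subsection{Efficiency theory}

Let $P_t^\star=\Law(\beta_t,\ldots,\beta_{t+T-1}\mid\F_{t-1})$, and let $J_t^\star(\pi)\in(-\infty,\infty]$ be the expectation of $\cost(\pi)$ under $P_t^\star$. The next theorem is proved in Appendix~\ref{app:oracle}.

\begin{theorem}\label{thm:oracle}
Let $T,B\ge1$ and $t\ge B+1$. Suppose there are constants $\kappa_1\ge\kappa_2\ge\cdots\ge0$ such that, almost surely, $G_s^\circ(u)=\P(\beta_s\le u\mid\F_{s-1})$ satisfies
\begin{equation}\label{eq:kappa}
\sup_{u\in[0,1]}|G_s^\circ(u)-u|\le\kappa_s\qquad(s\ge1).
\end{equation}
Let $\widehat\pi\in\Pi_t$ be such that $\widehat\pi_s(r)$ attains the infimum in \eqref{eq:bellman} for $t\le s<t+T$ and $0\le r\le s-t$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
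\begin{equation}\label{eq:oracle}
0\le J_t^\star(\widehat\pi)-\inf_{\pi\in\Pi_t}J_t^\star(\pi)
\le|\lambda_t|\Biggl[\sqrt{\frac{2\log(2B/\delta)}B}+4\kappa_{t-B}\Biggr].
\end{equation}
\end{theorem}

Yang et al.\ assume in addition that $B\ge4$ and that each $G_s^\circ$ is $M$-Lipschitz, and their bound is
\[
4|\lambda_t|\Biggl[\frac{\sqrt{\log(B/\delta)}+M}{\sqrt B}+\kappa_{t-B}\Biggr].
\]
It follows from \eqref{eq:oracle}, because $\log(2B/\delta)\le2\log(B/\delta)$ when $B\ge2$.

\section{Conclusion}

The validity of BCI comes from its safeguards. They confine the weight on every path, and during a run of outliers they also make the algorithm forget where it started. Its efficiency comes from the fact that one more error changes the value of a plan by at most $|\lambda_t|/T$. We have not revisited the supplementary comparison of interval lengths with ACI in Appendix F of \citet{yang}.

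\appendix

\section{Proof of Theorem~\ref{thm:coverage}}\label{app:coverage}

\begin{proof}
The weight rises only at a miss, so $\lambda_t$ is at most the weight just after the last miss, or at most $\lambda_1$ if there has been none. A miss requires a weight of at most $\lmax$, so $\lambda_t\le\lmax+\gamma(1-\ab)$. Likewise, the weight falls only at a hit, which requires a weight of at least $0$, so $\lambda_t\ge-\gamma\ab$. Thus $\lambda_t\in\Lambda$, and the right side of
\begin{equation}\label{eq:telescope}
\frac1K\sum_{t=m+1}^{m+K}\err_t-\ab=\frac{\lambda_{m+K+1}-\lambda_{m+1}}{\gamma K}
\end{equation}
is at most $(c+1)/(cK)$ in absolute value.
\end{proof}

The proof does not depend on what is done when $\lambda_t$ equals $0$ or $\lmax$. It therefore also covers the pseudocode of \citet[Algorithm 1]{yang}, which follows the plan at $\lambda_t=\lmax$.

\section{Formal statement and proof of Theorem~\ref{thm:markov}}\label{app:markov}

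\subsection{Setting}

We use the indexing of \citet[Appendix D]{yang}, in which round $t$ forecasts $Y_{t+1}\in\R$. Fix $p,B\ge1$ and put $Z_t=(Y_t,\ldots,Y_{t-p+1})$. Given the past, $Y_{t+1}$ has Lebesgue density $p_\star(\cdot\mid Z_t)$. The forecaster reports central intervals of a predictive distribution function $F(Z_t,\cdot)$, so that
\[
\beta_t=2\min\{F(Z_t,Y_{t+1}),\,1-F(Z_t,Y_{t+1})\}.
\]
With $\Gamma_t=(\beta_{t-B},\ldots,\beta_{t-1})$, the state is
\[
X_t=(Z_t,\Gamma_t,\lambda_t)\in\mathsf X=\R^p\times[0,1]^B\times\Lambda.
\]
The action $\alpha_t$ is a fixed measurable function of $X_t$ that obeys \eqref{eq:update}. Hence $(X_t)$ is a Markov chain, and we call its kernel $P$. We write $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$.

\subsection{Assumptions}

\begin{assumption}\label{ass:markov}
\leavevmode
\begin{enumerate}
\item[(i)] On each compact set of values of $y$, $p_\star(y\mid z)$ is bounded away from zero, uniformly in $z$.
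\item[(ii)] $F(z,y)=F_0\bigl((y-\widehat m(z))/\widehat\sigma(z)\bigr)$, where $F_0$ is a continuous, strictly increasing distribution function on $\R$, and $\widehat m\le m_+$ and $0<\widehat\sigma\le\sigma_+$ for finite constants $m_+,\sigma_+$.
\item[(iii)] For some $a_-\in(0,1]$, we have $\alpha_t\ge a_-$ whenever $0<\lambda_t<\lmax$.
\end{enumerate}
\end{assumption}

These conditions are contained in Assumptions D.1--D.3 of Yang et al. We do not need their lower bounds on $\widehat m$ and $\widehat\sigma$, their upper bound on $\alpha_t$, or their overlap condition, Assumption D.4.

\subsection{Main result}

Theorem D.1 of Yang et al.\ follows from the next statement by taking $\ab=1/q$ and $K=q$.

\begin{theorem}\label{thm:cycle}
Let Assumption~\ref{ass:markov} hold, and let $q\ge1$ be an integer with $q\ab\in\Z$. Fix $\lambda_1\in\Lambda$ and let $(Z_1,\Gamma_1)$ have any law.
\begin{enumerate}
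\item For $r=1,\ldots,q$, as $k\to\infty$, $\Law(X_{kq+r})$ converges in total variation to a law $\mu_r$ carried by the states with weight in $\lambda_1-(r-1)\gamma\ab+\gamma\Z$. We have $\mu_rP=\mu_{r+1}$, where $\mu_{q+1}=\mu_1$, and $\overline\mu=q^{-1}\sum_{r=1}^q\mu_r$ is invariant for $P$.
\item There are $\varepsilon\in(0,1)$ and $N\ge1$ such that, for all $m\ge0$ and all positive multiples $K$ of $q$,
\[
\Biggl|\frac1K\sum_{t=m+1}^{m+K}\E[\err_t]-\ab\Biggr|\le\frac{c+1}{cK}\,(1-\varepsilon^N)^{\lfloor m/N\rfloor}.
\]
If instead $X_1\sim\overline\mu$, then $(X_t)$ is stationary and $\E[\err_t]=\ab$ for all $t$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:cycle}}

Choose $w>0$ with $2(1-F_0(w))\le a_-$, put $y_0=m_++\sigma_+w$, and call the points of $I=[y_0,y_0+1]$ \emph{outliers}. By (ii), an outlier gives $0<\beta_t\le a_-$ in every state. By (iii) and \eqref{eq:update},
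\begin{equation}\label{eq:outlier}
Y_{t+1}\in I\quad\Longrightarrow\quad\err_t=1\{\lambda_t<\lmax\}.
\end{equation}
By (i), choose $\varepsilon\in(0,1)$ with $p_\star(\cdot\mid z)\ge\varepsilon1_I$ for all $z$. Finally, choose an integer $N\ge p+B$ with $N\gamma(1-\ab)\ge\lmax$.

\begin{lemma}\label{lem:couple}
If the initial weights of two copies $(X_t)$ and $(X_t')$ of the chain lie almost surely in one fixed coset of $\gamma\Z$, then
\[
\|\Law(X_{m+1})-\Law(X'_{m+1})\|_{\TV}\le(1-\varepsilon^N)^{\lfloor m/N\rfloor}\qquad(m\ge0).
\]
\end{lemma}

\begin{proof}
In each round, let the copies share a fresh coin with heads probability $\varepsilon$ and an independent $U\sim\mathrm{Unif}[0,1]$. On heads, both observe the outlier $y_0+U$. On tails, a copy with lag vector $z$ observes the $U$-quantile of the density $(p_\star(\cdot\mid z)-\varepsilon1_I)/(1-\varepsilon)$. Each copy then has kernel $P$, and copies that meet stay together. Since $m$ rounds contain $\lfloor m/N\rfloor$ disjoint blocks of length $N$, it suffices to show that $N$ consecutive heads force a meeting.

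After such a run the copies have the same $(Z,\Gamma)$, since this is a function of the last $p+B$ observations. As for the weights, \eqref{eq:outlier} shows that on heads
\[
\min\{\lambda_t+\gamma(1-\ab),\ \lmax-\gamma\ab\}\le\lambda_{t+1}<\lmax+\gamma(1-\ab).
\]
Each weight starts the run at $-\gamma\ab$ or higher. By the choice of $N$, both therefore end it in the half-open interval $[\lmax-\gamma\ab,\,\lmax+\gamma(1-\ab))$, which has length $\gamma$. They are also congruent modulo $\gamma$, because every update adds $-\gamma\ab$ modulo $\gamma$. Hence they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
If $q$ divides $K$, then $\lambda_{K+1}\in\lambda_1+\gamma\Z$. We may thus apply Lemma~\ref{lem:couple} to the chain and its own shift by $K$ rounds:
\begin{equation}\label{eq:cauchy}
\|\Law(X_{m+1})-\Law(X_{m+K+1})\|_{\TV}\le(1-\varepsilon^N)^{\lfloor m/N\rfloor}.
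\end{equation}
So $(\Law(X_{kq+r}))_k$ is Cauchy in total variation and has a limit $\mu_r$. Each term is carried by the stated set, and hence so is the limit. Letting $k\to\infty$ in $\Law(X_{kq+r})P=\Law(X_{kq+r+1})$ gives $\mu_rP=\mu_{r+1}$, and averaging over $r$ gives $\overline\mu P=\overline\mu$.

For Part 2, take expectations in \eqref{eq:telescope}. The difference $|\E\lambda_{m+K+1}-\E\lambda_{m+1}|$ is at most the length of $\Lambda$ times the left side of \eqref{eq:cauchy}, which gives the bound. If $X_1\sim\overline\mu$, the chain is stationary, so $0=\E[\lambda_{t+1}-\lambda_t]=\gamma(\E[\err_t]-\ab)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\subsection{Notation}

Put $\kappa=\kappa_{t-B}$ and $\Delta=\sup_{u\in[0,1]}|\hG(u)-u|$. We use the Azuma--Hoeffding inequality \citep{hoeffding,azuma} in the following form \citep[Lemma A.7]{cbl}: if $\xi_1,\ldots,\xi_B\in[0,1]$ are adapted to a filtration $(\mathcal G_j)$ and $S=B^{-1}\sum_j(\xi_j-\E[\xi_j\mid\mathcal G_{j-1}])$, then for $x>0$ each of $\P(S\ge x)$ and $\P(S\le-x)$ is at most $e^{-2Bx^2}$.

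\subsection{A lemma}

\begin{lemma}\label{lem:cdf}
Under \eqref{eq:kappa}, $\P(\Delta>\kappa+x)\le2Be^{-2Bx^2}$ for every $x>0$.
\end{lemma}

\begin{proof}
Let $h=\kappa+x$. For fixed $v\in[0,1]$, apply the Azuma--Hoeffding inequality to the indicators $1\{\beta_j\le v\}$, $t-B\le j<t$, whose conditional means are within $\kappa$ of $v$. It shows that each of the events $\hG(v)\ge v+h$ and $\hG(v)\le v-h$ has probability at most $e^{-2Bx^2}$.

If $\hG(u)=k/B>u+h$ for some $u$, then by monotonicity the first event occurs at $v=k/B-h\in(u,1]$, where $1\le k\le B$. If $\hG(u)=k/B<u-h$, the second occurs at $v=k/B+h\in[0,u)$, where $0\le k<B$. A union bound over these at most $2B$ events finishes the proof.
\end{proof}

\subsection{Proof of the oracle inequality}

\begin{proof}
Fix the history $\F_{t-1}$ and work under $P_t^\star$, so that $\lambda_t$, $\ell_s$, $\hG$ and $\widehat\pi$ are nonrandom. For almost every history, \eqref{eq:kappa} and the tower property show that the distribution function of $\beta_s$ given $\beta_t,\ldots,\beta_{s-1}$ is uniformly within $\kappa$ of the identity on $[0,1]$.

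Each $V_s$ is finite, because $\ell_s\ge0$ and $\ell_s(1)<\infty$. Each is also $|\lambda_t|/T$-Lipschitz in $r$. Indeed $V_{t+T}$ is, and \eqref{eq:bellman} only averages translates, adds constants and takes an infimum.

Run any policy $\pi$ and put $D_s=V_{s+1}(\rho_s+1)-V_{s+1}(\rho_s)$, so that $|D_s|\le|\lambda_t|/T$. Since $V_{s+1}(\rho_{s+1})=V_{s+1}(\rho_s)+D_se_s$, taking $a=a_s$ in \eqref{eq:bellman} gives
\[
\ell_s(a_s)\ge V_s(\rho_s)-V_{s+1}(\rho_{s+1})+D_s\bigl(e_s-\hG(a_s)\bigr).
\]
Summing over $s$, we find that on every path
\begin{equation}\label{eq:path}
\cost(\pi)\ge V_t(0)+\sum_{s=t}^{t+T-1}D_s\bigl(e_s-\hG(a_s)\bigr),
\qquad\text{with equality for }\pi=\widehat\pi.
\end{equation}
The right side is bounded. Given $\beta_t,\ldots,\beta_{s-1}$, both $D_s$ and $a_s$ are known, the mean of $e_s$ is within $\kappa$ of $a_s$, and $\hG(a_s)$ is within $\Delta$ of $a_s$. The mean of the sum in \eqref{eq:path} is therefore at most $|\lambda_t|(\kappa+\Delta)$ in absolute value, whatever the policy. Hence, for every $\pi\in\Pi_t$,
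\[
J_t^\star(\widehat\pi)\le V_t(0)+|\lambda_t|(\kappa+\Delta)\le J_t^\star(\pi)+2|\lambda_t|(\kappa+\Delta).
\]
Lemma~\ref{lem:cdf} with $x=\sqrt{\log(2B/\delta)/(2B)}$ now gives the upper bound in \eqref{eq:oracle}. The lower bound holds because $\widehat\pi\in\Pi_t$.
\end{proof}

\begin{remark}
If each $G_s^\circ$ is continuous, as it is under the assumptions of Yang et al., then $\log(2B/\delta)$ in \eqref{eq:oracle} can be replaced by $\log(2/\delta)$. The variables $U_j=G_j^\circ(\beta_j)$, $t-B\le j<t$, are then independent and uniform \citep{rosenblatt}, and $|U_j-\beta_j|\le\kappa$. So $\Delta\le\kappa+\Delta_U$, where $\Delta_U$ is the uniform distance from their empirical distribution function to the identity on $[0,1]$. The inequality $\P(\Delta_U>x)\le2e^{-2Bx^2}$ of \citet{massart} can then take the place of Lemma~\ref{lem:cdf}.
\end{remark}

\end{document}
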